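# The Limits of Edge Density Tests Based on Proportional-Edge Proximity Catch Digraphs: The Rate $n^{-5/12}$ and a Sharp Power Envelope against Association

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative edge densities of the AND- and OR-underlying graphs of proportional-edge proximity catch digraphs are used to test bivariate spatial patterns. With a fixed expansion parameter $r$, they cannot detect the association alternative $H^A_\varepsilon$ below the scale $\varepsilon\asymp n^{-1/4}$. We determine how much is gained, in the plane, by linear combinations of both densities over all $r$, with weights that may depend on $n$. A second difference of three densities around $r=3/2$ reaches the scale $\varepsilon\asymp n^{-5/12}$. Among all combinations that are asymptotically normal under the null hypothesis, we find the exact envelope of the limiting power at this scale. Its constant comes from the Airy function. For combinations supported on a fixed bounded range of $r$, we prove without any normality assumption that no critical value gives nontrivial power when $\varepsilon=o(n^{-5/12})$. At the envelope, the AND-underlying graph needs about 4.8 times as many points as the OR-underlying graph. The barrier is specific to linear combinations: an edge count in an overlay of three underlying graphs reaches the scale $n^{-1/2}$, which no test can improve.

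## 1 Introduction

Two classes of points are associated when the points of one tend to lie near those of the other, and segregated when they tend to avoid them. One way to test for these patterns is to triangulate the first class, build a proximity catch digraph (PCD) on the second, and compare a graph invariant with its distribution under complete spatial randomness.

The construction goes back to the class cover catch digraphs of Priebe et al. (2001). For the proportional-edge PCD, Ceyhan and Priebe (2005) based a test on the domination number, and Ceyhan et al. (2006) based one on the relative arc density. Ceyhan (2009) introduced tests based on the relative edge densities of the AND- and OR-underlying graphs. That article optimizes Pitman efficiency over the expansion parameter $r$ and prefers the OR-underlying graph against association. The distribution theory is developed further in Ceyhan (2010a), and two PCD families are compared in Ceyhan (2010b).

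These density tests use one fixed value of $r$. The alternative $H^A_\varepsilon$ moves the mean of a density by $O(\varepsilon^2)$, while its standard deviation has order $n^{-1/2}$. Tuning a fixed $r$ therefore changes a constant, but cannot take the test below $\varepsilon\asymp n^{-1/4}$. To our knowledge, no smaller scale has been established for density tests against association.

The goal of this article is to find the limit of the method when both graphs and all values of $r$ may be combined linearly. Suppose that $12\varepsilon^2n^{5/6}\to\theta$. We show that the largest limiting power of a one-sided level $\alpha$ test, based on a combination that is asymptotically normal under the null hypothesis, is

$$\Phi(K\theta-z_\alpha),\qquad K=\frac{(3I)^{1/3}}{\sqrt{2\kappa}},\qquad \kappa=-\frac{\mathrm{Ai}'(0)}{\mathrm{Ai}(0)}\approx0.7290. \tag{1}$$

Here $z_\alpha=\Phi^{-1}(1-\alpha)$, and $I$ is an explicit constant that depends on which graphs are used. When $r$ is confined to a fixed bounded range, the exponent $5/12$ remains a barrier for all weights and all critical values, including those found by simulation.

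Detection thresholds for other graph-based tests are studied by Bhattacharya (2020). Reducing a rate to a rescaled extremal problem is an idea from nonparametric estimation (Donoho and Low (1992)). Central limit theorems for $U$-statistics with kernels depending on $n$ are given by Jammalamadaka and Janson (1986). Our bound for arbitrary critical values uses quadratic anti-concentration, which originates with Costello et al. (2006), in the form proved by Meka et al. (2016).

We define the combined densities in Section 2 and compare their null and alternative distributions in Section 3. The envelope, the tests attaining it, and the bound for arbitrary critical values are in Section 4. We treat multiple triangles in Section 5 and give conclusions in Section 6. The longer calculations are in the Appendix.

## 2 Combined Edge Densities of the Underlying Graphs

### 2.1 Preliminaries

Let $P$ be the uniform distribution on a triangle $T$, and let $X,Z$ be independent with law $P$. Unmarked expectations and the $L^2$ norm $\|\cdot\|$ refer to $X$ and $Z$. The letters $c,C$ denote positive constants that may change from line to line.

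For $x\in T$ with barycentric coordinates $x_1,x_2,x_3$, put $u_i(x)=1-x_i$. Then $u_1+u_2+u_3=2$ and $P(u_i\le b)=b^2$ for $b\in[0,1]$. Any two of the $u_i(X)$ have joint density 2 on $\{\alpha,\beta\le1,\ \alpha+\beta\ge1\}$.

The vertex region $R_i$ is the set where $u_i$ is the smallest of the three. For $x\in R_i$ define

$$s(x)=u_i(x),\qquad t(x)=2-3s(x),\qquad \tau(x,z)=\frac{u_i(z)}{s(x)}.$$

The center of mass $M$ is the point with $t=0$, and $|x-M|=O(t(x))$. The variable $s(X)$ has a bounded density, and $t(X)$ has density $2t$ on $[0,1/2]$.

The proportional-edge PCD with parameter $r\ge1$ has an arc from $x$ to $z$ iff $\tau(x,z)\le r$. We always have $\tau(x,z)\tau(z,x)\ge1$, with equality when $x$ and $z$ lie in the same vertex region.

The null hypothesis is $H_o:X_1,\dots,X_n\overset{iid}{\sim}P$. The association alternative $H^A_\varepsilon$ of Ceyhan (2009) is the uniform distribution $P_A$ on $\{(\sqrt3/2)s\le\sqrt3/3-\varepsilon\}$. Thus it removes the central gap

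$$G=\{t<\eta\},\qquad \eta=2\sqrt3\,\varepsilon,\qquad a:=P(G)=\eta^2=12\varepsilon^2 .$$

We assume $0<\eta\le2/5$ and write $P_G=P(\cdot\mid G)$.

### 2.2 Linear Combinations of Edge Densities

A pair $\{x,z\}$ enters the AND- and OR-underlying graphs at the parameter values

$$B_{\rm and}=\max\{\tau(x,z),\tau(z,x)\},\qquad B_{\rm or}=\max\bigl\{1,\min\{\tau(x,z),\tau(z,x)\}\bigr\}.$$

For $k\in\{\mathrm{and},\mathrm{or}\}$, the edge set $\mathcal E_k(r)$ consists of the pairs with $B_k\le r$. The relative edge density is $\rho^k_n(r)=|\mathcal E_k(r)|/\binom n2$, with null mean $\mu_k(r)$. The relative arc density is the average of the two edge densities.

We study the statistics

$$U_n(h)=\binom n2^{-1}\sum_{i<j}h(X_i,X_j),\qquad h=\psi_{\rm and}(B_{\rm and})+\psi_{\rm or}(B_{\rm or}). \tag{2}$$

These include $\sum_k\int\rho_n^k(r)\,dW_k(r)$ for all finite signed measures $W_k$ on $[1,\infty)$, by taking $\psi_k(b)=W_k([b,\infty))$.

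Let $\mathcal H_{\rm all}$ be the class of kernels (2) with both terms in $L^2$. Its subclasses $\mathcal H_{\rm and}$, $\mathcal H_{\rm or}$ and $\mathcal H_{\rm arc}$ require, respectively, that $\psi_{\rm or}$, $\psi_{\rm and}$ and $\psi_{\rm and}-\psi_{\rm or}$ be constant. They correspond to using only AND-densities, only OR-densities, or only arc densities. Throughout, $\mathcal H$ is one of these four classes.

Put $g(x)=\mathbf E\,h(x,Z)$. The usual variance formula for $U$-statistics gives, uniformly in $h$,

$$\mathbf{Var}\,U_n(h)=(1+O(1/n))\,S_n^2,\qquad S_n^2:=\frac{4\,\mathbf{Var}\,g}{n}+\frac{2\,\mathbf{Var}\,h}{n^2}. \tag{3}$$

### 2.3 The Distribution of $B_{\rm and}$ and $B_{\rm or}$

The proximity region of $x$ fills $T$ at $r=1/s(x)$. At this value the conditional densities of $B_{\rm and}$ and $B_{\rm or}$ jump. Put $\xi(r)=2-3/r$, so that $r<1/s(x)$ iff $\xi(r)<t(x)$. Also put

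$$J_{\rm and}=4/27,\qquad J_{\rm or}=32/27 .$$

**Lemma 2.1.** *Given $X=x$, the variable $B_k$ has a density $f_k(\cdot\mid x)$ on $(1,\infty)$. At 1, $B_{\rm and}$ has no atom and $B_{\rm or}$ has an atom of mass at least $1/3$. Moreover:*

*(a) $f_k(r\mid x)=c_k(r,x)+j_k(r,x)\,\mathbf I(\xi(r)<t(x))$, where $c_k,j_k$ are Lipschitz on $[1,r_0]\times T$ for each finite $r_0$, and $j_k(3/2,M)=J_k$. For almost every $x$, $f_k(\cdot\mid x)$ is differentiable at $3/2$.*

*(b) The marginal densities $f_k$ are positive and locally Lipschitz on $[1,\infty)$, and $f_k(r)\le Cr^{-3}$.*

*(c) If $t(x)\le1/2$, then $f_k(r\mid x)\le Cr^{-3}$, $f_{\rm or}(r\mid x)=0$ for $r\ge2$, and*
$$f_k(r\mid x)-f_k(r\mid M)=J_k\,\mathbf I(0\le\xi(r)<t(x))+O(t(x)\,r^{-3}).$$

*(d) On $\{B_{\rm or}>1\}$, the pair $(B_{\rm or},B_{\rm and})$ has a density, which at $(r,r')$ is at most $C\,(r')^{-3}$.*

*(e) Let $0<b\le1/2$. Given $X,Z\in\{u_1\le b\}$, we have $B_{\rm or}=1$, and $B_{\rm and}$ has density $2r^{-3}$.*

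The proof is in Appendix 1.

Let $p_k=f_k(3/2)=\mu_k'(3/2)$. Differentiating the means in Ceyhan (2009, Theorem 3.2) gives $p_{\rm and}=361339/793800$ and $p_{\rm or}=454511/793800$. These values are needed only for numerical evaluation.

To each class we attach weights $\lambda=(\lambda_{\rm and},\lambda_{\rm or})$ as in Table 1. In every case

$$I:=\sum_k\lambda_kJ_k=\sum_k\lambda_k^2p_k ,$$

and $K$ is defined by (1).

| Class | $\lambda$ | $I$ | $K$ | $(K_{\rm all}/K)^{6/5}$ |
|---|---|---|---|---|
| $\mathcal H_{\rm and}$ | $(J_{\rm and}/p_{\rm and},\,0)$ | 0.0482 | 0.435 | 4.85 |
| $\mathcal H_{\rm arc}$ | both equal to $\sum J_k/\sum p_k$ | 1.7297 | 1.434 | 1.16 |
| $\mathcal H_{\rm or}$ | $(0,\,J_{\rm or}/p_{\rm or})$ | 2.4532 | 1.611 | 1.01 |
| $\mathcal H_{\rm all}$ | $(J_{\rm and}/p_{\rm and},\,J_{\rm or}/p_{\rm or})$ | 2.5015 | 1.621 | 1 |

*Table 1: Constants of the power envelope. The last column is the relative sample size needed for equal limiting power.*

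For bounded $\varphi$ supported in $(1,2]$, let $q_\varphi=\sum_k\lambda_k\varphi(B_k)$, which belongs to $\mathcal H$. By Lemma 2.1(d),

$$\|q_\varphi\|^2=\sum_k\lambda_k^2\int\varphi^2f_k\,dr+O\Bigl(\bigl(\textstyle\int|\varphi|\,dr\bigr)^2\Bigr). \tag{4}$$

The next lemma shows that the two terms of a kernel cannot cancel each other.

**Lemma 2.2.** *Write $h\in\mathcal H_{\rm all}$ with $\psi_{\rm or}(1)=0$, moving a constant into $\psi_{\rm and}$ if necessary. Then*
$$\int_1^\infty\psi_{\rm and}^2\,r^{-3}dr+\int_1^2\psi_{\rm or}^2\,dr\le C\|h\|^2,\qquad \sup_{t(x)\le1/2}\mathbf E\,h(x,Z)^2\le C\|h\|^2 .$$

**Proof:** On the event in Lemma 2.1(e) with $b=1/2$, we have $h=\psi_{\rm and}(B_{\rm and})$. This bounds the first integral. By part (b), $\|\psi_{\rm and}(B_{\rm and})\|\le C\|h\|$, and hence $\|\psi_{\rm or}(B_{\rm or})\|\le C\|h\|$. Since $f_{\rm or}\ge c$ on $[1,2]$, the second integral is bounded too. The last claim follows from part (c). ∎

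## 3 Combined Densities under Null and Alternative Patterns

### 3.1 The Influence of a Point near the Center

Let $\varphi_t(r)=\mathbf I(0\le\xi(r)<t)$. For $t\le1/2$ this is the indicator of an interval in $[3/2,2]$ of length $O(t)$.

**Lemma 3.1.** *If $h\in\mathcal H$ and $t=t(x)\le1/2$, then*
$$g(x)-g(M)=\mathbf E[h\,q_{\varphi_t}]+O(t\|h\|). \tag{5}$$
*In particular, $|g(x)-g(M)|\le C\sqrt t\,\|h\|$.*

**Proof:** Take $\psi_{\rm or}(1)=0$. Lemmas 2.1(c) and 2.2 give
$$g(x)-g(M)=\sum_kJ_k\int\varphi_t\psi_k\,dr+O(t\|h\|).$$

Now expand $\mathbf E[hq_{\varphi_t}]$. By Lemma 2.1(d), the two cross terms are at most $Ct\int_1^2|\psi_{\rm or}|\,dr$ and $Ct\int_1^\infty|\psi_{\rm and}|r^{-3}dr$ in absolute value. Also $f_k=p_k+O(t)$ on the support of $\varphi_t$. Hence
$$\mathbf E[hq_{\varphi_t}]=\sum_k\lambda_kp_k\int\varphi_t\psi_k\,dr+O(t\|h\|).$$

For each of the four classes, the choice of $\lambda$ makes $\sum_k(J_k-\lambda_kp_k)\psi_k$ a constant function. By Lemma 2.2 this constant is $O(\|h\|)$, which proves (5). The last claim follows from (4) and the Cauchy–Schwarz inequality. ∎

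### 3.2 Moving the Points in the Gap

Let $Q$ be a probability measure on $T$. Starting from a null sample, put $X_i'=X_i$ if $X_i\notin G$, and otherwise draw $X_i'$ independently from $Q$. The $X_i'$ are iid with law $P'=P+a\nu$, where $\nu=Q-P_G$. If $Q=P_A$, then $P'=P_A$. Let $\Delta$ be the value of $U_n(h)$ on the new sample minus its value on the old one.

**Lemma 3.2.** *Let $h\in\mathcal H_{\rm all}$. Suppose that $Q=P_A$, or that $Q$ is supported in $\{t\le1/2\}$ and $dQ/dP\le1/a$. Then*
$$\mathbf E\Delta=2a\int g\,d\nu+O(a^{3/2}\|h\|),$$
$$\mathbf{Var}\,\Delta\le \frac{Ca}{n}\iint(g(z)-g(x))^2\,dQ(z)\,dP_G(x)+C\Bigl(\frac{a^2}{n}+\frac a{n^2}\Bigr)\|h\|^2 .$$

**Proof:** In both cases $dQ/dP\le1/a$, so $P'\le2P$ and $\|d\nu/dP\|\le2a^{-1/2}$. Also
$$\iint h^2\,d(Q+P_G)\,dP\le C\|h\|^2,$$
by Lemma 2.2 and the bound $P_A\le2P$. Hence $e(x)=\int h(x,z)\,d\nu(z)$ satisfies $\|e\|\le C\|h\|$. The identity $\mathbf E\Delta=2a\int g\,d\nu+a^2\int e\,d\nu$ now gives the first claim.

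The variable $\Delta$ is a $U$-statistic in the iid pairs $(X_i,X_i')$, with kernel $\delta=h(X_1',X_2')-h(X_1,X_2)$. This kernel vanishes unless $X_1$ or $X_2$ lies in $G$, so $\mathbf E\delta^2\le Ca\|h\|^2$. Its conditional mean given $(X_1,X_1')$ is $g(X_1')-g(X_1)+a\,e(X_1')$. The variance formula for $U$-statistics gives the second claim. ∎

## 4 Asymptotic Performance of Combined Densities

### 4.1 The Power Envelope

Let $U_n^*$ denote $U_n(h_n)$ standardized by its null mean and variance.

**Theorem 4.1. Power Envelope:** *Suppose $n^{5/6}a\to\theta\in[0,\infty)$, and let $h_n\in\mathcal H$ be any kernels with positive variance. Samples from $H_o$ and $H^A_\varepsilon$ can be coupled so that*
$$U_n^*(\text{alternative})=U_n^*(\text{null})+d_n+o_{L^2}(1),$$
*where $d_n$ is nonrandom and $\limsup|d_n|\le K\theta$.*

*In particular, if $U_n^*\to\mathcal N(0,1)$ in law under $H_o$, then the test that rejects for $U_n^*>z_\alpha$ has upper limiting power at most $\Phi(K\theta-z_\alpha)$.*

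Lower-tailed tests are covered by replacing $h_n$ with $-h_n$.

**Proof:** Center $h=h_n$ so that $\mathbf Eh=0$. Then $\|h\|\le nS_n$ and $\|g\|\le\sqrt n\,S_n$. All error terms below are uniform in $h$.

*Step 1.* We show that
$$2|g(M)|\le(K+o(1))\,n^{5/6}S_n. \tag{6}$$

Let $y=\mathrm{Ai}/\mathrm{Ai}(0)$ on $[0,\infty)$. This function is positive and decreasing, decays faster than exponentially, and solves $y''=ty$. Consequently
$$\int_z^\infty ty\,dt=|y'(z)|,\qquad \int_0^\infty ty\,dt=\int_0^\infty\bigl((y')^2+ty^2\bigr)dt=\kappa .$$

Put $w=(3In)^{-1/3}$ and $b(x)=y(t(x)/w)\,\mathbf I(t(x)\le1/2)$. Then
$$\mathbf Eb=2w^2(\kappa+o(1)),\qquad \|b\|^2\le2w^2\int ty^2 .$$

Multiply (5) by $b(x)$ and integrate with respect to $P$. This gives
$$g(M)\,\mathbf Eb=\mathbf E[gb]-\mathbf E[hq_\chi]+O(w^3\|h\|),\qquad \chi(r)=\int_0^{1/2}\varphi_t(r)\,y(t/w)\,2t\,dt .$$

The function $\chi$ is supported in $[3/2,2]$, where $0\le\chi(r)\le2w^2|y'(\xi(r)/w)|$. Since $\xi'(3/2)=4/3$, equation (4) and dominated convergence give
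$$\|q_\chi\|^2\le(1+o(1))\,3Iw^5\int(y')^2=(1+o(1))\,\frac{w^2}{n}\int(y')^2 .$$

The error $w^3\|h\|$ is $o(wn^{-1/2}\|h\|)$. Two applications of the Cauchy–Schwarz inequality now yield
$$
\begin{aligned}
2w^2\kappa\,|g(M)|&\le(1+o(1))\,w\Bigl[\sqrt2\,\|g\|\Bigl(\int ty^2\Bigr)^{1/2}+\frac{\|h\|}{\sqrt n}\Bigl(\int(y')^2\Bigr)^{1/2}\Bigr]\\
&\le(1+o(1))\,w\sqrt\kappa\,\Bigl(2\|g\|^2+\frac{\|h\|^2}n\Bigr)^{1/2}\\
&=(1+o(1))\,w\sqrt{\kappa n/2}\;S_n .
\end{aligned}
$$
Substituting the value of $w$ gives (6).

*Step 2.* By Lemma 3.1,
$$\sup_{x\in G}|g(x)-g(M)|\le Ca^{1/4}nS_n=O(n^{19/24})S_n=o(n^{5/6})S_n .$$

Apply Lemma 3.2 with $Q=P_A$. Here $\int g\,d\nu=-(1-a)^{-1}\int g\,dP_G$, and $a^{3/2}\|h\|=O(n^{-1/4})S_n$. Therefore
$$\mathbf E\Delta=-2a\,g(M)+o(S_n).$$

The double integral in Lemma 3.2 is at most $C(\|g\|^2+\sup_Gg^2)=O(n^{5/3})S_n^2$. Hence $\mathbf{Var}\,\Delta=O(n^{-1/6})S_n^2$.

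By (3), the coupling has the stated form. For a kernel that is not necessarily centered, the shift is
$$d_n=-\frac{2a\,(g(M)-\mathbf Eg)}{S_n}+o(1). \tag{7}$$
The bound (6) completes the proof. ∎

### 4.2 Tests That Attain the Envelope

**Theorem 4.2. Attainment:** *Suppose $n^{5/6}a\to\theta\in[0,\infty)$.*

*(i) For each of the four classes, there are finite linear combinations of edge densities in that class, not depending on $\theta$, such that $U_n^*\to\mathcal N(0,1)$ in law under $H_o$ and $U_n^*\to\mathcal N(K\theta,1)$ in law under $H^A_\varepsilon$.*

*(ii) For either $k$, the statistic*
$$\rho^k_n\bigl(\tfrac32-n^{-1/3}\bigr)-2\rho^k_n\bigl(\tfrac32\bigr)+\rho^k_n\bigl(\tfrac32+n^{-1/3}\bigr)$$
*has the same two properties, with $K$ replaced by a positive constant.*

**Proof:** Fix a continuous, piecewise linear, compactly supported function $y$ on $\mathbb R$ with $y(0)=1$. With $w=(3In)^{-1/3}$, put
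$$Y(r)=y\Bigl(\frac{4(r-3/2)}{3w}\Bigr),\qquad h=I^{-1}q_{Y'} .$$
We take the step function $Y'$ to be left-continuous. For large $n$ it is supported in $(1,2]$, and $U_n(h)$ is a finite linear combination of edge densities. By (4),
$$\|h\|^2=\frac4{3Iw}\int_{\mathbb R}(y')^2+O(1).$$

Next, $g(x)=I^{-1}\sum_k\lambda_k\int Y'(r)f_k(r\mid x)\,dr$. Insert Lemma 2.1(a) and integrate by parts. The Lipschitz parts contribute $O(\int|Y|)=O(w)$, and the jump contributes $j_k(1/s(x),x)\,Y(1/s(x))$.

The jump term vanishes unless $t(x)=O(w)$. In that case $j_k(1/s(x),x)=J_k+O(w)$ and $1/s(x)=3/2+3t(x)/4+O(w^2)$. Therefore
$$g(x)=y(t(x)/w)+w\gamma_n(x),\qquad \sup_x|\gamma_n(x)|=O(1).$$

For almost every $x$, the first term is eventually zero and $f_k(\cdot\mid x)$ is differentiable at $3/2$. We have $\int Y'=0$ and $\int Y'(r)(r-3/2)\,dr=-\frac34w\int y$. Hence, for such $x$,
$$\gamma_n(x)\to-\frac3{4I}\Bigl(\int y\Bigr)\sum_k\lambda_k\,\partial_rf_k(3/2\mid x).$$

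By bounded convergence, there is a constant $c_1\ge0$, independent of $y$, such that
$$\mathbf{Var}\,g=2w^2\Bigl[\int_0^\infty ty^2+c_1\Bigl(\int y\Bigr)^2+o(1)\Bigr].$$
Also $g(M)-\mathbf Eg\to1$. It follows that
$$S_n^2=\frac{8w^2}{n}\bigl(L(y)+o(1)\bigr),\qquad L(y)=\int_{\mathbb R}(y')^2+\int_0^\infty ty^2+c_1\Bigl(\int_{\mathbb R}y\Bigr)^2 .$$

Asymptotic normality under $H_o$ is proved in Appendix 2. By Theorem 4.1 and (7), the standardized version of $U_n(-h)$ is asymptotically normal under $H^A_\varepsilon$, with variance 1 and mean $\theta(3I)^{1/3}/\sqrt{2L(y)}$. Taking $y$ to be a symmetric tent of suitable width, in the class $\mathcal H_k$, proves (ii).

For (i), choose $y$ on $[0,\infty)$ close to $\mathrm{Ai}/\mathrm{Ai}(0)$, so that $\int_0^\infty((y')^2+ty^2)$ is arbitrarily close to $\kappa$. Extend it to the negative half-line by linear interpolation through
$$(-2\ell,0),\qquad\Bigl(-\ell,\,-\frac12-\frac1\ell\int_0^\infty y\Bigr),\qquad(0,1).$$
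Then $\int_{\mathbb R}y=0$ and $\int_{-\infty}^0(y')^2=O(1/\ell)$. Thus there are admissible functions $y_j$ with $\int y_j=0$ and $L(y_j)\to\kappa$.

Let $j=j(n)\to\infty$ so slowly that null normality persists and
$$\frac{2(g(M)-\mathbf Eg)}{n^{5/6}S_n}\to K .$$
Neither condition involves $\theta$. Theorem 4.1 and (7) then give (i). ∎

### 4.3 Arbitrary Critical Values

Theorem 4.1 measures the shift in units of the null standard deviation. It leaves open the possibility that a very non-normal combination, with a critical value found by simulation, does better. On a bounded range of $r$, this cannot improve the exponent.

**Theorem 4.3. Lower Bound for All Critical Values:** *Fix $r_0<\infty$. If $\varepsilon=o(n^{-5/12})$, then*
$$\sup_h\ \sup_{z\in\mathbb R}\ \bigl|\Pr\nolimits_{H^A_\varepsilon}(U_n(h)>z)-\Pr\nolimits_{H_o}(U_n(h)>z)\bigr|\longrightarrow0 .$$
*The first supremum is over all kernels (2) in which $\psi_{\rm and},\psi_{\rm or}$ are real Borel functions vanishing on $(r_0,\infty)$. No integrability is assumed.*

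The proof is in Appendix 3. The theorem covers every one- or two-sided threshold test based on $\sum_k\int_{[1,r_0]}\rho_n^k\,dW_{k,n}$. The statistics in Theorem 4.2(ii) are of this form, so the exponent is sharp.

### 4.4 Overlaying the Graphs

The restriction to linear combinations cannot be dropped. Recording which edges the graphs share removes the barrier.

**Theorem 4.4. An Optimal Overlay Count:** *Let $r=5/4+3\eta/8$ and*
$$N_n=\bigl|\mathcal E_{\rm or}(r)\setminus\bigl(\mathcal E_{\rm or}(1)\cup\mathcal E_{\rm and}(4)\bigr)\bigr| .$$
*The test that rejects when $N_n=0$ has power 1 against $H^A_\varepsilon$ and size at most $2e^{-na/81}$. Thus its size tends to zero when $n\varepsilon^2\to\infty$. When $n\varepsilon^2\to0$, the power of every test exceeds its size by at most $o(1)$.*

**Proof:** A counted pair can be labeled so that $1<\tau(x,z)\le r$ and $\tau(z,x)>4$. Its points lie in different vertex regions, say $x\in R_1$ and $z\in R_2$. With $s=s(x)$ we have $u_2(x)\le2-2s$, so
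$$1\le u_1(z)+u_2(z)<rs+\frac{1-s}2 .$$
Hence $s>1/(2r-1)\ge(2-\eta)/3$, which means $x\in G$. So $N_n=0$ under $H^A_\varepsilon$.

Conversely, put $s_0=\frac23(1-\eta/8)$ and consider the sets
$$\{x\in R_1:s(x)>s_0\},\qquad\{z:u_1(z)\le rs_0,\ u_2(z)<s_0/4\}.$$
The first has probability $a/48$. Since $(r+1/4)s_0\ge1+\eta/9$ and $rs_0\le1$, the second has probability at least $a/81$.

A point $z$ of the second set lies in $R_2$ and has $u_1(z)>5/6$. Together with any point $x$ of the first set, it satisfies $1<\tau(x,z)\le r$ and $\tau(z,x)>4$. So $N_n=0$ forces one of the two sets to be empty of sample points, which gives the bound on the size.

Finally, the total variation distance between the null and alternative samples is $1-(1-a)^n\le na$. ∎

**Remark 4.5. Segregation:** No such barrier arises for the segregation alternative $H^S_\varepsilon$, which is uniform on $\{s\ge2\varepsilon/\sqrt3\}$. As noted in Ceyhan (2009), the graphs are then complete at $r=\sqrt3/(2\varepsilon)$. Under $H_o$, a point with $s<1/(2r)$ and any point in another vertex region form a non-edge of the AND-underlying graph. Rejecting when $\rho^{\rm and}_n(r)=1$ therefore has power 1, and its size tends to zero if $n\varepsilon^2\to\infty$. The total variation argument above shows that this scale is optimal. □

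## 5 Multiple Triangle Case

Consider a fixed Delaunay triangulation whose triangles have relative areas $\omega_i$, and put $m_j=\sum_i\omega_i^j$. Under the alternative, the gap is removed from every triangle. We combine the first version of the edge densities in Ceyhan (2009, Section 6.1). Thus the kernel equals $h$ for pairs in a common triangle, and 0 for other pairs.

**Corollary 5.1.** *Theorems 4.1 and 4.2(i) hold in the multiple triangle case with $K$ replaced by $K\,m_2^{2/3}m_3^{-1/6}$.*

**Proof:** Let $\mu=\mathbf Eh$. The new kernel and its projection have variances
$$m_2\mathbf{Var}\,h+\mu^2(m_2-m_2^2)\qquad\text{and}\qquad m_3\mathbf{Var}\,g+\mu^2(m_3-m_2^2).$$
Both coefficients of $\mu^2$ are nonnegative. So the null variance is at least
$$(1+o(1))\,\frac{m_3^2}{m_2}\,S_{n'}^2,\qquad n'=\frac{nm_3}{m_2},$$
with asymptotic equality when $\mu^2=o(\mathbf{Var}\,g)$.

In the coupling of Section 3.2, replace each gap point within its own triangle. Then $\Delta$ is unchanged by centering $h$, its mean is multiplied by $m_2$, and the variance bound of Lemma 3.2 remains valid. Applying (6) with $n'$ in place of $n$ gives
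$$|d_n|\le\frac{m_2\,aK(n')^{5/6}}{m_3/\sqrt{m_2}}+o(1)=K\theta\,m_2^{2/3}m_3^{-1/6}+o(1).$$

For attainment, use the kernels of Theorem 4.2 with $w=(3In')^{-1/3}$ and $\int y=0$. These have $\mu=o(w)$, so the variance bound is asymptotically an equality. They also satisfy the bounds used in Appendix 2. ∎

## 6 Discussion and Conclusions

Against the planar association alternative, edge counts give rise to three scales:

- A density with fixed $r$ cannot go below $\varepsilon\asymp n^{-1/4}$.
- Linear combinations over $r$ reach $n^{-5/12}$ and, under the conditions of Theorem 4.1 or Theorem 4.3, go no further.
- An overlay of the graphs reaches the optimal scale $n^{-1/2}$.

The intermediate exponent comes from a balance. Weights varying on a window of width $w$ around $r=3/2$ isolate the points within distance about $w$ of the center. They contribute variance of order $w^2/n$ through single points and $1/(wn^2)$ through pairs. The two orders agree at $w\asymp n^{-1/3}$.

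The envelope also quantifies the preference of Ceyhan (2009) for the OR-underlying graph against association. After optimal weighting, the AND-underlying graph needs about 4.8 times as many points as the OR-underlying graph, and the digraph about 1.15 times as many. Adding all the AND-densities to the OR-densities saves less than one percent of the sample.

These comparisons are asymptotic, and some error terms decay slowly, so we make no finite-sample recommendation. The power envelope (1) is proved for asymptotically normal statistics, and Theorem 4.3 for a fixed bounded range of $r$. Neither result covers nonlinear functions of several densities, or other invariants such as the domination number. The extension to higher dimensions is left open.

## APPENDIX

### Appendix 1: Proof of Lemma 2.1

Take $x\in R_1$, and write $s=s(x)$ and $u_i=u_i(x)$. If $Z\in R_1$, then $B_{\rm or}=1$, so the atom has mass at least $1/3$. The event $B_{\rm and}=1$ requires $\tau(x,Z)=1$ and has probability zero.

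For $j\ne1$, the coordinates $(\alpha,\beta)=(u_1(Z),u_j(Z))$ map $R_j$ onto
$$\Lambda=\{\beta\le\alpha\le1,\ \alpha+\beta\ge1,\ \alpha+2\beta\le2\}.$$
Let $F(\alpha,\beta)$ be twice the area of $\{(\alpha',\beta')\in\Lambda:\alpha'>\alpha,\ \beta'<\beta\}$. Measuring horizontal and vertical sections gives $-\partial_\alpha F=F_1\,\mathbf I(\alpha<1)$ and $\partial_\beta F=F_2$, where
$$F_1=2\bigl(\min\{\beta,\alpha,1-\alpha/2\}-1+\alpha\bigr)_+,\qquad F_2=2\bigl(\min\{1,2-2\beta\}-\max\{\alpha,\beta,1-\beta\}\bigr)_+ .$$
Both functions are Lipschitz and piecewise affine.

For $r\ge1$, the event $B_{\rm or}>r$ means that, for some $j\ne1$, we have $Z\in R_j$, $u_1(Z)>rs$ and $u_j(Z)<u_j/r$. Thus
$$\Pr(B_{\rm or}>r\mid x)=\sum_{j=2,3}F(rs,u_j/r).$$
Also,
$$
\begin{aligned}
\sum_k\Pr(B_k>r\mid x)&=\Pr(\tau(x,Z)>r)+\Pr(\tau(Z,x)>r)\\
&=(1-r^2s^2)_++\sum_{i=1}^3F(0,u_i/r).
\end{aligned}
$$
Differentiating in $r$ yields
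$$f_{\rm or}(r\mid x)=\sum_{j=2,3}\Bigl[sF_1(rs,u_j/r)\,\mathbf I(rs<1)+\frac{u_j}{r^2}F_2(rs,u_j/r)\Bigr], \tag{8}$$
$$f_{\rm and}(r\mid x)+f_{\rm or}(r\mid x)=2rs^2\,\mathbf I(rs<1)+\sum_{i=1}^3\frac{u_i}{r^2}F_2(0,u_i/r). \tag{9}$$

**(a)** These formulas have the stated form. The coefficients are Lipschitz functions of $r$ and the ordered values of $u_1,u_2,u_3$, and hence of $(r,x)$. At $(3/2,M)$,
$$j_{\rm or}=2\cdot\tfrac23\,F_1(1,4/9)=\tfrac{32}{27},\qquad j_{\rm and}+j_{\rm or}=\tfrac43 .$$
For almost every $x$, we have $t(x)\ne0$, and the arguments in (8) and (9) at $r=3/2$ avoid the finitely many break lines of $F_1,F_2$ and break points of $F_2(0,\cdot)$. This gives differentiability.

**(b)** Since $t(X)$ has a bounded density, averaging (a) shows that $f_k$ is locally Lipschitz. We have $F_2(0,\beta)\le2\beta$ and $P(s<1/r)\le3r^{-2}$, so (9) gives $f_k(r)\le12r^{-3}$.

Positivity of $f_{\rm and}$ follows from (e) and continuity. For $f_{\rm or}$, note that $F_1(\alpha,\beta)>0$ when $\alpha>1/2$ and $\alpha+\beta>1$. If $r<3/2$, the first term of (8) is therefore positive for $x$ near $M$. If $r\ge3/2$, it is positive when $s$ is slightly smaller than $1/r$, because $u_j\ge1/2$.

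**(c)** For $r\le2$, use (a) and $|x-M|=O(t(x))$. For $r\ge2$ and $t(x)\le1/2$, we have $rs\ge1$ and $u_i/r\le1/2$. Then (8) vanishes, and (9) equals $2r^{-3}\sum_iu_i^2$. The claims follow.

**(d)** Write $\tau=\tau(x,Z)$ and $\tau'=\tau(Z,x)$. On $\{Z\in R_j\}$ with $j\ne1$, we have $(\alpha,\beta)=(\tau s,u_j/\tau')$. So the conditional density of $(\tau,\tau')$ on $(1,\infty)^2$ is at most $4/(\tau')^2$.

Since $1-\beta\le\alpha\le1$ on $\Lambda$, this density vanishes unless $1-1/\tau'\le\tau s\le1$. That condition confines $s(X)$ to an interval of length at most $1/\tau'$. Hence the unconditional density is at most $C(\tau')^{-3}$. By the symmetry between $X$ and $Z$, it is at most $C\max(\tau,\tau')^{-3}$.

**(e)** Under the conditioning, both points lie in $R_1$, and $s(X)^2,s(Z)^2$ are independent and uniform on $[0,b^2]$. So $\Pr(B_{\rm and}>r)=r^{-2}$. ∎

### Appendix 2: Null Normality in Theorem 4.2

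The kernel satisfies
$$\sup|h|=O(1/w),\qquad\sup_x\mathbf E|h(x,Z)|=O(1),\qquad\mathbf{Var}\,g=O(w^2).$$
The sum $\sum_{i<j}h(X_i,X_j)$ has variance $\sigma^2\asymp n^{7/3}$.

Put $\bar g=g-\mathbf Eg$ and $h_2(x,z)=h(x,z)-\bar g(x)-\bar g(z)-\mathbf Eh$. The kernel $h_2$ also satisfies the first two bounds. The centered sum is the sum of the martingale differences
$$D_j=(n-1)\bar g(X_j)+\sum_{i<j}h_2(X_i,X_j).$$
By Heyde and Brown (1970), it is asymptotically normal if both $\sum_j\mathbf ED_j^4$ and the variance of $\sum_j\mathbf E[D_j^2\mid X_1,\dots,X_{j-1}]$ are $o(\sigma^4)$.

Conditioning on $X_j$ gives
$$\mathbf ED_j^4\le C(n^4w^2+nw^{-3}+n^2w^{-2})=O(n^{10/3}).$$
So the first quantity is $O(n^{13/3})$.

Let $A$ be the integral operator with kernel $h_2$, and let $\Gamma(x,x')=\mathbf E[h_2(x,Z)h_2(x',Z)]$. By Schur's test, $A$ has norm $O(1)$. Hence
$$\|A\bar g\|^2=O(w^2),\qquad\|\Gamma\|^2\le C\|h_2\|^2=O(1/w),\qquad\sup_x\Gamma(x,x)=O(1/w).$$
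Up to an additive constant, the sum of the conditional variances equals
$$2(n-1)\sum_i(n-i)\,A\bar g(X_i)+\sum_{i,i'}\bigl(n-\max(i,i')\bigr)\Gamma(X_i,X_{i'}).$$
The kernel $\Gamma$ is degenerate, so this expression has variance
$$O(n^5w^2+n^4/w+n^3/w^2)=O(n^{13/3}).$$
Since $\sigma^4\asymp n^{14/3}$, both conditions hold. ∎

### Appendix 3: Proof of Theorem 4.3

It suffices to treat an arbitrary sequence $h=h_n$. Constants here depend only on $r_0$, and we do not normalize $\psi_{\rm or}(1)$. Put
$$\Sigma=\sum_{i<j}h(X_i,X_j),\qquad\langle z\rangle=\min(1,z^2),\qquad V(h)=\sum_k\mathbf E\langle\psi_k(B_k)\rangle .$$
We use the inequality $\langle z+z'\rangle\le2\langle z\rangle+2\langle z'\rangle$ freely.

By Lemma 2.1, on $[1,r_0]$ the conditional law of $B_k$ given $X=x$ is at most $C$ times its marginal law. Hence
$$\sup_x\sum_k\mathbf E\langle\psi_k(B_k(x,Z))\rangle\le CV(h). \tag{10}$$

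**Step 1: Double differences.** For independent $X,X',Z,Z'$ with law $P$, let
$$D=h(X,Z)-h(X',Z)-h(X,Z')+h(X',Z').$$
We claim that
$$\mathbf E\langle D\rangle\ge cV(h). \tag{11}$$

Let $\Omega_i=\{u_i<1/(2r_0)\}$ and $c_0=\psi_{\rm or}(1)$. Points in different corners $\Omega_i$ have $B_{\rm and}\ge B_{\rm or}>r_0$.

On the event $\{X,Z\in\Omega_1,\ X'\in\Omega_2,\ Z'\in\Omega_3\}$, we therefore have $D=c_0+\psi_{\rm and}(B_{\rm and}(X,Z))$. Lemma 2.1(e) gives
$$\int_1^\infty\langle c_0+\psi_{\rm and}(r)\rangle\,r^{-3}dr\le C\,\mathbf E\langle D\rangle .$$
The range $r>r_0$ shows that $\langle c_0\rangle\le C\mathbf E\langle D\rangle$. With Lemma 2.1(b), it follows that $\mathbf E\langle\psi_{\rm and}(B_{\rm and})\rangle\le C\mathbf E\langle D\rangle$.

Consequently, the double difference $D_{\rm or}$ of the kernel $\psi_{\rm or}(B_{\rm or})$ satisfies $\mathbf E\langle D_{\rm or}\rangle\le C\mathbf E\langle D\rangle$. On the event $\{X\in R_1,\ Z\in R_2,\ X'\in\Omega_2,\ Z'\in\Omega_1\}$ we have
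$$D_{\rm or}=\psi_{\rm or}(B_{\rm or}(X,Z))-2c_0 .$$
The same argument applies to every ordered pair of distinct regions, while pairs in a common region have $\psi_{\rm or}(B_{\rm or})=c_0$. So $\mathbf E\langle\psi_{\rm or}(B_{\rm or})\rangle\le C\mathbf E\langle D\rangle$, which proves (11).

**Step 2: Coupling.** Let $w=n^{-1/3}$, so that $\eta=o(w)$, and take $Q=P(\cdot\mid\eta\le t<w)$ in Section 3.2. Then $P'=(1-a)P_A+aQ$, and
$$n\,\chi^2(P',P_A)\le\frac{2na^2}{w^2}=2(n^{5/6}a)^2\to0 .$$
Thus samples from $P'$ and $P_A$ are at total variation distance $o(1)$. It suffices to compare $\Sigma$ with its value $\Sigma'$ on the coupled sample from $P'$.

Fix a large integer $N$, and let $V_0=\sum_k\Pr(\psi_k(B_k)\ne0)$.

Suppose first that $V_0\le N^2/n^2$. Apply (10) to the functions $\mathbf I(\psi_k\ne0)$, and recall that $P'\le2P$. The expected number of pairs that contain a replaced point and have a nonzero term in either sample is at most $Cn^2aV_0\le CN^2a$. So $\Sigma'=\Sigma$ with probability $1-o(1)$, and the conclusion holds for these $n$.

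Now suppose $V_0>N^2/n^2$. The function $\sigma\mapsto V(h/\sigma)$ is continuous, and decreases from $V_0$ to 0 on $(0,\infty)$. Rescaling $h$ does not affect the assertion, so we may assume that $V(h)=N^2/n^2$.

Let $\tilde h$ be the kernel built from $\psi_k\mathbf I(|\psi_k|\le1)$. Then $\tilde h\in\mathcal H_{\rm all}$ and $\|\tilde h\|^2\le2N^2/n^2$. By (10) and the same count of pairs, replacing $h$ with $\tilde h$ changes $\Sigma'-\Sigma$ only on an event of probability $O(N^2a)$.

By Lemma 3.1, the projection of $\tilde h$ oscillates by at most $C\sqrt w\,\|\tilde h\|$ on $\{t<w\}$. This set supports both $Q$ and $P_G$. Lemma 3.2, multiplied through by $\binom n2$, shows that the truncated difference has
$$\text{mean }\ O\bigl(N(na\sqrt w+na^{3/2})\bigr)\qquad\text{and variance }\ O\bigl(N^2(naw+na^2+a)\bigr).$$
Both tend to zero because $n^{5/6}a\to0$. Hence $\Sigma'-\Sigma\to0$ in probability.

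**Step 3: Anti-concentration.** We use the case $d=2$ of Meka et al. (2016, Theorem 1.6). Suppose a multilinear quadratic polynomial in independent fair signs has $\ell\ge2$ quadratic monomials on disjoint pairs of variables, each with coefficient at least 1 in absolute value. Then it falls in any given interval of length 1 with probability at most $C\ell^{-1/9}\sqrt{\log\ell}$.

Choose $2N$ disjoint blocks of $m=\lfloor n/(2N)\rfloor$ indices. For large $n$, we have $1/16\le m^2V(h)\le1/4$. Generate the null sample as follows. For each index $i$ in a block, draw independent points $X_i^+,X_i^-$ from $P$. One fair sign $\sigma_l$ for block $l$ then selects which of the two copies is used throughout that block. The remaining indices receive ordinary draws.

Given all the points, $\Sigma$ is a multilinear polynomial of degree at most two in the signs. The coefficient of $\sigma_{2l-1}\sigma_{2l}$ is $A_l/4$, where
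$$A_l=\sum_{i\in\text{block }2l-1}\ \sum_{j\in\text{block }2l}D_{ij},$$
and $D_{ij}$ is the double difference formed from $X_i^\pm$ and $X_j^\pm$. The variables $A_1,\dots,A_N$ are iid.

Let $W=\sum_{i,j}\langle D_{ij}\rangle$, summed over the first two blocks. By (11), $\mathbf EW\ge c$. By (10), the conditional mean of $\langle D_{ij}\rangle$ given $X_i^\pm$, or given $X_j^\pm$, is at most $CV$, where $V=V(h)$. Hence
$$\mathbf EW^2\le C(m^2V+m^3V^2+m^4V^2)\le C .$$
The Paley–Zygmund inequality gives $\Pr(W\ge c)\ge c$.

Now swap $X_i^+$ and $X_i^-$ with probability $1/2$, independently for each index. This preserves the joint law, leaves $W$ unchanged, and multiplies $D_{ij}$ by a product $\zeta_i\zeta_j$ of independent fair signs. With respect to these signs, $\sum\zeta_i\zeta_jD_{ij}$ has second moment $\sum D_{ij}^2\ge W$. By Bonami's inequality, its fourth moment is at most $81(\sum D_{ij}^2)^2$. A second use of Paley–Zygmund gives a constant $c_2>0$, depending only on $r_0$, such that
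$$\Pr(|A_l|/4\ge c_2)\ge c_2 .$$

By Chebyshev's inequality, outside an event of probability $O(1/N)$, at least $c_2N/2$ of the coefficients $A_l/4$ have absolute value at least $c_2$. Apply the quoted theorem to $\Sigma/c_2$, conditionally on the points. Every interval of length $c_2$ then contains $\Sigma$ with probability at most $CN^{-1/10}$.

Combining this with Step 2 gives
$$\sup_z|\Pr(\Sigma'>z)-\Pr(\Sigma>z)|\le\Pr(|\Sigma'-\Sigma|>c_2/2)+CN^{-1/10}=CN^{-1/10}+o(1).$$
Letting $n\to\infty$ and then $N\to\infty$ completes the proof. ∎
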